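\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[paper=a4paper,left=25mm,right=25mm,top=25mm,bottom=25mm]{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}

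\begin{document}

\title{Morrey's problem for the Fokker--Planck equation and anisotropic volatility control of McKean--Vlasov equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study volatility control problems whose cost or diffusion coefficient depends on the value of the density. For the Fokker--Planck constraint $\partial_t\rho=\sum D^2_{ij}M_{ij}$, we show that convexity along the wave cone does not imply quasiconvexity. This holds in every dimension $d\ge2$, as soon as $M$ ranges over a plane of symmetric matrices containing a positive definite one. For driftless diffusions on the torus with a matrix-valued controller close to the identity, we deduce that no local condition on the Lagrangian characterises the existence of optimal feedbacks, and that a constraint which is stable under lamination need not be weakly closed. For a suitable anisotropic density-dependent diffusion, laminates fail to be optimal even with a scalar controller $u$ and the cost $u^2$.
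\end{abstract}

\section{Introduction}

Let $X$ be a controlled diffusion on the torus $\T^d=\R^d/\Z^d$ and let $\rho(t,\cdot)$ be the density of $X(t)$. We are interested in the problem
\begin{equation}\label{oc_sde}
\text{minimize }\ \E\int_0^T\big[g+\kappa*\rho+h(\rho,u)\big](t,X(t))\,dt+\E g_0(X(T))
\end{equation}
over bounded measurable feedbacks $u$, where $\kappa$ is a smooth interaction kernel. The dynamics are either
\begin{equation}\label{linear_sde}
dX(t)=\big(2u(t,X(t))\big)^{1/2}dW(t)
\end{equation}
with a matrix-valued controller, or the McKean--Vlasov equation of Nemytskii type
\begin{equation}\label{mv_sde}
dX(t)=\Big(\frac{2u(t,X(t))\,\beta(\rho(t,X(t)))}{\rho(t,X(t))}\Big)^{1/2}dW(t)
\end{equation}
with a scalar controller and a matrix-valued function $\beta$. With $M=u\rho$ or $M=u\beta(\rho)$, respectively, the density satisfies
\begin{equation}\label{fp}
\partial_t\rho=\sum_{i,j=1}^dD^2_{ij}M_{ij},
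\end{equation}
and the part of the cost containing $h$ takes the form $\iint L(\rho,M)\,dx\,dt$.

Di Persio and Kuchling \cite{DK} proved the existence of optimal controllers for problems of this kind on $\R^d$, with scalar $u$ and $\beta$, a drift, and a convex cost $h(u)$. They impose a one-sided bound on second derivatives of $u$. This yields an $H^1$ estimate for $\rho$ and so excludes oscillations. Without it, the density oscillates together with the controller, as is familiar from other problems with a control in the leading coefficient \cite{Murat}. A control in the drift, as in \cite{Anita}, does not have this effect. The general existence theory for McKean--Vlasov control \cite{Lacker,DPT} does not apply either, because it needs coefficients which are weakly continuous in the law. If $h$ is convex and independent of the density, the problem for \eqref{linear_sde} is convex in $(\rho,M)$, see e.g.\ \cite{Daudin}. In general it is not, and one has to know which oscillations \eqref{fp} permits.

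Two kinds are evident. The matrix $M$ can oscillate in time while $\rho$ stays fixed, and $(\rho,M)$ can oscillate in a space direction $\omega$ while $M\omega\cdot\omega$ stays fixed. Their amplitudes form the wave cone $\Lambda$, and iterating them gives laminates. In one space dimension, such iterations were recently used by Dong and Li \cite{DL}. It is natural to hope that laminates describe the relaxed control problem, and that convexity of $L$ along $\Lambda$, which can be checked pointwise, is the condition for existence. This is Morrey's problem \cite{Morrey} for the constraint \eqref{fp}, in the spirit of \cite{Tartar,FM}. For gradients, \v Sver\'ak \cite{Sv92} gave a negative answer when the target has dimension at least three, while M\"uller \cite{Muller} gave a positive one on diagonal $2\times2$ matrices. Recent counterexamples concern $2\times4$ and symmetric $3\times3$ matrices \cite{ABGP} and symmetrised gradients in three dimensions \cite{CDD,Gammer}. All these counterexamples involve systems of constraints. Equation \eqref{fp} is a single scalar constraint, and for $d\ge2$ its wave cone has interior points. We are not aware of an earlier answer for it.

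We show that the answer is negative. Theorem \ref{thm:morrey} gives a counterexample for every $d\ge2$ and every space $V$ of admissible matrices which has dimension at least two and contains a positive definite matrix. This includes the equation $\partial_t\rho=D_{11}^2m_1+D^2_{22}m_2$. For $d\ge3$ and unrestricted $M$ there is also a time-independent counterexample (Proposition \ref{prop:stationary}). We then draw three consequences for \eqref{oc_sde} in dimension $d\ge2$.
\begin{itemize}
\item Let the controller in \eqref{linear_sde} range over a small ball around the identity in such a space $V$. There is a smooth Lagrangian, uniformly convex along $\Lambda$, for which the problem with uniform initial law, $g=g_0=0$ and a strictly positive definite kernel $\kappa$ has no solution. Near each point, this Lagrangian agrees with one for which the problem is always solvable. Hence existence has no local characterisation (Theorem \ref{thm:nonexistence}).
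\item A density-dependent constraint on a matrix-valued controller can have convex values and be stable under lamination without being stable under weak limits (Theorem \ref{thm:closure}). For composite materials, a phenomenon of this kind was found by Milton \cite{Milton}.
\item For a suitable smooth, uniformly increasing, anisotropic $\beta$, there are scalar controllers in \eqref{mv_sde} whose limiting cost $\E\int_0^Tu^2dt$ is lower than that of all laminates with the same macroscopic state (Theorem \ref{thm:scalar}).
\end{itemize}
Anisotropy is used in all these results. They make no assertion about the case in which both $u$ and $\beta$ are scalar.

As in \cite{Sv92}, we use penalisation to reduce the problem to finitely many directions. Here the penalty includes an indefinite quadratic form, because $\Lambda$ is so large. The remaining variables are $(D^2_{11}v,D^2_{22}v,\partial_tv)$ with $v=v_1(t,x_1)+v_2(t,x_2)$, and for these the multi-affine functions used in \cite{Sv92} detect nothing. The main new step is Lemma \ref{lem:pattern}. It combines a forward and a backward heat wave into a pattern which no laminate can reproduce.

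Section \ref{sec:morrey} contains the counterexamples. Sections \ref{sec:linear} and \ref{sec:nonlinear} treat the control of \eqref{linear_sde} and \eqref{mv_sde}. Two classical tools are recalled in the Appendix.

\subsubsection*{Notation}

$\Sd$ is the space of symmetric $d\times d$ matrices with the Frobenius norm, $I$ is the identity, and $E_{12}=e_1\otimes e_2+e_2\otimes e_1$. We put $\X=\R\times\Sd$ and write its elements as $\xi=(r,M)$. The second derivative of $F$ at $\xi$ in the direction $\zeta$ is $D^2F(\xi)[\zeta]$. We set $\Omega_T=(0,T)\times\T^d$. The mean value of a periodic function, or of a function on $\Omega_T$, is $\av f$. Spatial Fourier coefficients are denoted by $\hat f(k)$, $k\in\Z^d$, and for $k\neq0$ we put $\omega_k=k/|k|$ and $\lambda_k=4\pi^2|k|^2$.

\section{Morrey's problem: The constraint \eqref{fp}}\label{sec:morrey}

\subsection{Setup}

The wave cone of \eqref{fp} is the closed cone
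\[
\Lambda=\{(r,M)\in\X\colon r=0,\ \text{or }M\omega\cdot\omega=0\text{ for some unit vector }\omega\}.
\]
Thus $(r,M)\notin\Lambda$ exactly when $r\ne0$ and $M$ is positive or negative definite. The elements of $\Lambda$ are the amplitudes of the plane wave solutions $\theta(t)(0,M)$ and $\theta(\omega\cdot x)(r,M)$ with arbitrary profile $\theta$.

\begin{Definition}
A continuous function $F\colon\X\to\R$ is \emph{$\Lambda$-convex} if it is convex on every line with direction in $\Lambda$. It is \emph{uniformly $\Lambda$-convex} if it is smooth and, for some $c>0$,
\[
D^2F(\xi)[\zeta]\ge c|\zeta|^2\qquad\text{for all }\xi\in\X,\ \zeta\in\Lambda.
\]
A \emph{test field} is a solution $\xi=(\rho,M)\in C_c^\infty(\R\times\R^d;\X)$ of \eqref{fp}. The function $F$ is \emph{quasiconvex} if $\iint[F(\xi_0+\xi)-F(\xi_0)]\,dx\,dt\ge0$ for all $\xi_0\in\X$ and all test fields $\xi$.
\end{Definition}

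Multiplying \eqref{fp} by $t$ and by $x_ix_j$ shows that test fields have integral zero. Translations and the dilations $(t,x)\mapsto(n^2t,nx)$ preserve \eqref{fp}. Hence the support of a test field can be moved into any given open set without changing its range or the sign of the above integral.

The \emph{finite laminates} form the smallest class of probability measures on $\X$ which contains the Dirac masses and all convex combinations of two of its members whose barycentres differ by an element of $\Lambda$. They satisfy Jensen's inequality for all $\Lambda$-convex functions. A \emph{laminate} is a limit of finite laminates in the Wasserstein distance of order one. It satisfies Jensen's inequality for all Lipschitz $\Lambda$-convex functions.

Our main theorem is the following.

\begin{Theorem}\label{thm:morrey}
Let $d\ge2$ and let $V\subset\Sd$ be a subspace with $\dim V\ge2$ which contains a positive definite matrix $A$. Then there are a uniformly $\Lambda$-convex function $F\colon\X\to\R$ with $F(0)=0$, $DF(0)=0$, and a test field $\xi_*$ with values in $\R\times V$, such that
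\[
\iint F(\xi_*)\,dx\,dt<0.
\]
Moreover, $F$ is a quadratic polynomial outside a ball, and
\begin{equation}\label{concave}
D^2F(\xi)[(1,A)]\le-1\qquad\text{for all }\xi\in\X.
\end{equation}
\end{Theorem}

The next two subsections are devoted to the field and to the integrand.

\subsection{Construction of the pattern}

\begin{Lemma}\label{lem:pattern}
There are smooth functions $v_1(t,x_1)$ and $v_2(t,x_2)$, $2\pi$-periodic in each variable, and a number $a>0$ with the following property. Put $v=v_1+v_2$ and
\[
p_1=D^2_{11}v-\partial_tv,\qquad p_2=D^2_{22}v+\partial_tv.
\]
Then at every point
\begin{equation}\label{alternative}
\text{either}\quad\max\{p_1,p_2\}\le a\qquad\text{or}\quad p_1=p_2>a,
\end{equation}
and the second case occurs at the origin.
\end{Lemma}

\begin{proof}
\textbf{The profile.} Fix a smooth $2\pi$-periodic function $f_0$ which equals $\sin s\sinh s$ near $s=0$ and is positive outside $2\pi\Z$. Fix $\chi\in C_c^\infty(-2,2)$ with $\chi\ge0$ and $\chi=1$ on $[-1,1]$. For large $N$, let $f$ be the $2\pi$-periodic function given on $[-\pi,\pi]$ by
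\[
f(s)=f_0(s)+\frac N4\,\chi(Ns)\,(1-\cos s\cosh s).
\]
Since $1-\cos s\cosh s=s^4/6+O(s^8)$, the second term is nonnegative, and its $j$-th derivative is $O(N^{j-3})$ for $j\le3$. Both $\sin s\sinh s$ and $\cos s\cosh s$ solve $y''''+4y=0$. Therefore, with $c,C>0$ independent of $N$,
\begin{equation}\label{profile}
f(s)\ge cs^2\ \text{ on }[-\pi,\pi],\qquad\|f\|_{C^3}\le C,
\end{equation}
and the function $e=f''''+4f-N$ vanishes near $0$.

Choose a smooth periodic function $\theta\ge|e|$ which also vanishes near $0$, and a periodic function $\psi$ with $\psi''=\av\theta-\theta$.

\textbf{The two waves.} Set $\phi(t,s)=f''(s)\cos t-2f(s)\sin t$. Then
\[
\phi_t=-f''\sin t-2f\cos t,\qquad\phi_{ss}=2\phi_t+(N+e)\cos t.
\]
We define
\[
v_1=\phi(t,x_1)+\psi(x_1),\qquad v_2=\phi(-t,x_2)+\psi(x_2).
\]
As $\partial_tv=\phi_t(t,x_1)-\phi_t(-t,x_2)$, we obtain for $j=1,2$
\begin{equation}\label{pj}
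p_j=\av\theta+S+e(x_j)\cos t-\theta(x_j),
\end{equation}
where, with $\Sigma=f(x_1)+f(x_2)$,
\begin{align*}
S&=N\cos t+\phi_t(t,x_1)+\phi_t(-t,x_2)\\
&=(N-2\Sigma)\cos t-\big(f''(x_1)-f''(x_2)\big)\sin t.
\end{align*}
By \eqref{pj}, $p_j\le\av\theta+S$ everywhere. Equality holds for both $j$ and all $t$ when $x=(x_1,x_2)$ lies in a certain open neighbourhood $\mathcal O$ of $0$.

\textbf{The maximum of $S$.} Let $x\in[-\pi,\pi]^2$. By \eqref{profile}, $\Sigma$ is bounded and $(f''(x_1)-f''(x_2))^2\le 2C^2|x|^2\le 2C^2\Sigma/c$. Hence
\[
S^2\le(N-2\Sigma)^2+\big(f''(x_1)-f''(x_2)\big)^2\le N^2-(4N-C')\Sigma
\]
with $C'$ independent of $N$. Fix a large $N>C'/4$. Then $S<N$ whenever $x\ne0$, whereas $S=N$ at $(t,x)=(0,0)$. By compactness there is $a$ with $0<a<\av\theta+N$ such that $\av\theta+S\le a$ for all $x\notin\mathcal O$ and all $t$.

For $x\notin\mathcal O$ the first case of \eqref{alternative} holds. For $x\in\mathcal O$ we have $p_1=p_2$, so one of the two cases holds. At the origin, $p_1=p_2=\av\theta+N>a$.
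\end{proof}

This pattern is detected by a function which separates two opposite quadrants. Functions of this type go back to Tartar and \v Sver\'ak, see \cite{Sv92b,Sz}. We write $y^-=\max\{-y,0\}$.

\begin{Lemma}\label{lem:phi}
Let $a$ and $v$ be as in Lemma \ref{lem:pattern}. The function
\[
\Phi(r_1,r_2,w)=y_1^-y_2^--y_1y_2,\qquad y_1=r_1-w-a,\quad y_2=r_2+w-a,
\]
is convex in each of its three variables, and
\[
\av{\Phi(D^2_{11}v,D^2_{22}v,\partial_tv)}<0=\Phi(0,0,0).
\]
\end{Lemma}

\begin{proof}
In each of $r_1$ and $r_2$, the term $y_1^-y_2^-$ is convex and $y_1y_2$ is affine. When only $w$ varies, $y_1+y_2$ is constant and $-y_1y_2$ is a quadratic polynomial with leading term $w^2$. If $y_1+y_2\ge0$, then $\Phi=-y_1y_2$. If $y_1+y_2<0$, then $\Phi=\max\{-y_1y_2,0\}$. In both cases $\Phi$ is convex in $w$.

The function $\Phi$ vanishes where $y_1,y_2\le0$, in particular at the origin. Along $v$ we have $y_j=p_j-a$. Thus $\Phi=0$ in the first case of \eqref{alternative}, and $\Phi=-(p_1-a)^2<0$ in the second, which occurs on a nonempty open set.
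\end{proof}

\subsection{Construction of the integrand}

The following lemma adapts the penalisation argument of \cite{Sv92}.

\begin{Lemma}\label{lem:transfer}
Let $Y\subset\X$ be a subspace with basis $\zeta_1,\dots,\zeta_m$. Let $q$ be a quadratic form on $Y$ which is nonnegative on $\Lambda\cap Y$ and vanishes there only on the lines $\R\zeta_j$. Let $\Phi\in C(Y)$ be convex in each direction $\zeta_j$. Suppose that a continuous periodic field $\xi$ with values in $Y$ satisfies
\[
\av\xi=0,\qquad\av{q(\xi)}=0,\qquad\av{\Phi(\xi)}<\Phi(0).
\]
Then there is a uniformly $\Lambda$-convex function $F$ on $\X$, equal to a quadratic polynomial outside a ball, with $F(0)=0$, $DF(0)=0$ and $\av{F(\xi)}<0$. If $\zeta_0\in Y$ and $q(\zeta_0)<0$, we may also require $D^2F[\zeta_0]\le-1$ on $\X$.
\end{Lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $Y$ and let $R>\|\xi\|_\infty$. Consider the function of $z\in\X$ which equals
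\[
\max\{\Phi(\Pi z),\,C(|z|^2-9R^2)\}\ \text{ for }|z|\le4R,\qquad C(|z|^2-9R^2)\ \text{ for }|z|>4R.
\]
For large $C$ it equals $\Phi(\Pi z)$ for $|z|\le2R$, and it equals the quadratic polynomial near $|z|=4R$. It is therefore convex in each direction $\zeta_j$. We mollify it slightly and add a small positive multiple of $|z|^2$. This gives a smooth function $\Psi$, equal to a quadratic polynomial outside a ball, with $\av{\Psi(\xi)}<\Psi(0)$. The function
\[
\mu(\zeta)=\inf_{z\in\X}D^2\Psi(z)[\zeta]
\]
is continuous, because $D^2\Psi$ is bounded, and it is positive at the nonzero points of the lines $\R\zeta_j$.

On the compact set of unit vectors of $\Lambda\cap Y$ we have $q\ge0$, and $\mu>0$ wherever $q=0$. Hence $\mu+2kq>0$ on this set for all large $k$. Fix such a $k$, so large that also $D^2\Psi[\zeta_0]+2kq(\zeta_0)\le-1$ if $\zeta_0$ is given. The same argument on the unit vectors of $\Lambda$ gives $k'$ such that
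\[
\mu(\zeta)+2kq(\Pi\zeta)+2k'|\zeta-\Pi\zeta|^2>0\qquad\text{for }\zeta\in\Lambda,\ |\zeta|=1.
\]
So $F(z)=\Psi(z)+kq(\Pi z)+k'|z-\Pi z|^2$ is uniformly $\Lambda$-convex, and $\av{F(\xi)}=\av{\Psi(\xi)}<F(0)$. Finally we subtract the first-order Taylor polynomial of $F$ at $0$, using $\av\xi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:morrey}]
A linear change of variables $x\mapsto Bx$ acts on the matrices by $M\mapsto BMB^\top$ and preserves \eqref{fp} and $\Lambda$. We may thus assume that $A=I$ and that $V$ contains a diagonal matrix which is not a multiple of $I$. Combining it with $I$ and reordering the coordinates, we find in $V$ the matrices
\[
P_1=\diag(1,0,\mu_3,\dots,\mu_d),\quad0\le\mu_j\le1,\qquad P_2=I-P_1.
\]
On $Y=\{(r,m_1P_1+m_2P_2)\colon r,m_1,m_2\in\R\}$ we introduce linear coordinates $(r_1,r_2,w)$ by
\begin{equation}\label{coordinates}
r=r_1+r_2,\qquad m_1=w+r_2,\qquad m_2=w+r_1,
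\end{equation}
and the quadratic form
\[
q=w^2-m_1m_2=-r_1r_2-(r_1+r_2)w.
\]
Consider a point of $\Lambda\cap Y$. If $r=0$, then $q=r_1^2$, which vanishes only on the $w$-axis. If $r\neq0$, then $m_1m_2\le0$, since otherwise $m_1P_1+m_2P_2$ would be definite. In that case $q\ge0$, with equality only if $w=0$ and $r_1r_2=0$. So $q$ is as in Lemma \ref{lem:transfer}, the lines being the three coordinate axes. The vector $(1,I)$ has coordinates $(\frac12,\frac12,\frac12)$, and $q(1,I)=-\frac34$.

Let $\cA_l=\sum_{i,j}(P_l)_{ij}D^2_{ij}$. For any smooth functions $v$ and $z$, the $Y$-valued field
\[
\cD(v,z)=\big(\Delta v,\ (\partial_tv)I+(\cA_2z)P_1-(\cA_1z)P_2\big)
\]
solves \eqref{fp}, because $\cA_1$ and $\cA_2$ commute. Take $v=v_1+v_2$ from Lemma \ref{lem:pattern} and $z=v_2-v_1$. By \eqref{coordinates}, the field $\xi=\cD(v,z)$ has the coordinates
\[
(r_1,r_2,w)=(D^2_{11}v,\ D^2_{22}v,\ \partial_tv).
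\]
Its mean is zero. Since $r_2$ does not depend on $x_1$, integration in $x_1$ gives $\av{r_1r_2}=0$. Also $\av{\Delta v\,\partial_tv}=-\frac12\av{\partial_t|\nabla v|^2}=0$. Hence $\av{q(\xi)}=0$. Lemmas \ref{lem:phi} and \ref{lem:transfer} now give a function $F$ with all the stated pointwise properties and with $\av{F(\xi)}<0$.

It remains to localise $\xi$. Let $0\le\chi\le1$ be smooth with compact support in $(0,1)^{1+d}$, and put
\[
\xi_n=\cD\big(n^{-2}\chi\,v(n^2t,nx),\ n^{-2}\chi\,z(n^2t,nx)\big)=\chi\,\xi(n^2t,nx)+O(1/n).
\]
These are test fields with values in $Y\subset\R\times V$. If $\chi=1$ outside a subset of the cube of measure $\tau$, then $\limsup_n\iint F(\xi_n)\le\av{F(\xi)}+C\tau$, with $C$ independent of $\chi$. We choose $\tau$ small and then $n$ large.
\end{proof}

\subsection{Time-independent fields}

In dimension $d\ge3$, Lemma \ref{lem:transfer} can also be combined with resonant plane waves in the manner of \cite{Sv92}. Compare \cite{ABGP} for Morrey's problem on symmetric $3\times3$ matrices.

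\begin{Proposition}\label{prop:stationary}
For $d\ge3$ there are a uniformly $\Lambda$-convex function $F$ on $\X$ and a smooth, periodic, time-independent solution $\xi$ of \eqref{fp} with $\av{F(\xi)}<F(\av\xi)$.
\end{Proposition}

\begin{proof}
Let $k_j=e_j$ for $j\le3$ and $k_4=e_1+e_2+e_3$. Let $Y$ consist of the points
\[
\big(\tr H,\ (\tr H)I-H\big),\qquad H=\sum_{j=1}^4z_j\,k_j\otimes k_j,
\]
with coordinates $z_1,\dots,z_4$, and put $q=|H|^2-(\tr H)^2$. At a point of $\Lambda\cap Y$ there are two possibilities. Either $\tr H=0$ and $q=|H|^2$, or $\tr H=H\omega\cdot\omega$ for a unit vector $\omega$ and $q=|H-(\tr H)\,\omega\otimes\omega|^2$. So $q\ge0$ there, with equality only if $H$ has rank at most one. Since $H_{12}=H_{13}=H_{23}=z_4$, such an $H$ is a multiple of $k_4\otimes k_4$ if $z_4\neq0$, and of one of the other $k_j\otimes k_j$ if $z_4=0$.

Take $H=D^2v$ with $v=-\sum_j\cos(k_j\cdot x)$, so that $z_j=\cos(k_j\cdot x)$. The field $\xi=(\Delta v,(\Delta v)I-D^2v)$ solves \eqref{fp}, and $\av\xi=0$, $\av{q(\xi)}=0$. The function $\Phi=-z_1z_2z_3z_4$ is affine in each coordinate, and $\av{\Phi(\xi)}=-\frac18$. Lemma \ref{lem:transfer} applies.
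\end{proof}

\begin{Remark}
We do not treat time-independent fields for $d=2$. There $M-\av M$ is the cofactor matrix of a symmetrised gradient, so that the question is a special case of Morrey's problem for $2\times2$ matrices.
\end{Remark}

\section{Stochastic optimal control: The SDE \eqref{linear_sde}}\label{sec:linear}

\subsection{Setup}

Let $V\subset\Sd$ be a subspace containing $I$ and let $0<\eta<1$. The controllers are the elements of
\[
\cU=\{u\in L^\infty(\Omega_T;V)\colon|u-I|\le\eta\text{ a.e.}\},
\]
and the state $\rho=\rho^u$ solves
\begin{equation}\label{fpe}
\partial_t\rho=\sum_{i,j=1}^dD^2_{ij}(u_{ij}\rho)\ \text{ in }\Omega_T,\qquad\rho(0)=\rho_0.
\end{equation}
By a \emph{Lagrangian} we mean a function $L\in C^\infty(\X)$ with bounded second derivatives. It defines the smooth running cost $h(r,u)=(L(r,ru)-L(0,0))/r$. Up to an additive constant, \eqref{oc_sde} becomes
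\begin{equation}\label{oc_fpe}
\text{minimize }\ \cI(u)=\int_{\Omega_T}\big[L(\rho^u,u\rho^u)+(g+\kappa*\rho^u)\rho^u\big]dx\,dt+\int_{\T^d}g_0\,d\rho^u(T)
\end{equation}
over $u\in\cU$. The \emph{data} of the problem are a time $T>0$, a probability measure $\rho_0\in H^{-1}(\T^d)$, functions $g,g_0\in C(\T^d)$, and an even kernel $\kappa\in C^\infty(\T^d)$ with $\hat\kappa\ge0$.

If $L$ is uniformly $\Lambda$-convex, then $h(r,\cdot)$ is strictly convex for every $r>0$, because $\{0\}\times\Sd\subset\Lambda$. So the usual convexity hypothesis in the control variable holds.

\begin{Remark}
As in \cite{DK}, we work with the Fokker--Planck formulation throughout. Its solutions are the marginal laws of weak solutions of the SDE by the superposition principle, see \cite{Trevisan,BR}. This fact is not used in the proofs.
\end{Remark}

\subsection{Well-posedness of the state system}

The next statement also covers the nonlinear equation of Section \ref{sec:nonlinear}. Norms without a subscript are taken in $L^2(\Omega_T)$.

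\begin{Proposition}\label{prop:wp}
Let $\cB\colon\Omega_T\times\R\to\Sd$ be measurable and $C^1$ in the last variable $r$, with $\cB(\cdot,0)=0$. Assume that $\partial_r\cB=aI+Z$ with measurable $a$ and $Z$ satisfying
\[
a_0\le a\le a_1,\qquad|Z|\le\eta<a_0.
\]
Then for every probability measure $\rho_0\in H^{-1}$ there is a unique $\rho\in L^2(\Omega_T)\cap C([0,T];H^{-1})$ such that $(\rho,\cB(\cdot,\rho))$ solves \eqref{fp} and $\rho(0)=\rho_0$. Each $\rho(t)$ is a probability measure, and $\|\rho\|\le C(T,a_0,a_1,\eta)\|\rho_0\|_{H^{-1}}$. If $(\tilde\rho,\tilde M)\in L^2$ solves \eqref{fp} with the same initial value, then
\begin{equation}\label{stability}
\|\rho-\tilde\rho\|\le(a_0-\eta)^{-1}\|\cB(\cdot,\tilde\rho)-\tilde M\|.
\end{equation}
\end{Proposition}

\begin{proof}
For $G\in L^2(\Omega_T;\Sd)$ let $y=\cT G$ solve $\partial_ty-a_1\Delta y=\sum D^2_{ij}G_{ij}$ with $y(0)=0$. Then $\hat y(t,0)=0$ and
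\[
\hat y(t,k)=-\int_0^t\lambda_ke^{-a_1\lambda_k(t-s)}\,\hat G(s,k)\omega_k\cdot\omega_k\,ds,\qquad k\neq0.
\]
The Cauchy--Schwarz inequality gives $y\in C([0,T];H^{-1})$. Young's inequality gives, for scalar $f$,
\[
\|\cT(fI+G)\|\le a_1^{-1}(\|f\|+\|G\|).
\]
The equation for $\rho$ is equivalent to $\rho=e^{a_1t\Delta}\rho_0+\cT(\cB(\cdot,\rho)-a_1\rho I)$. The right-hand side is a contraction of $L^2(\Omega_T)$ with constant $(a_1-a_0+\eta)/a_1<1$. This proves existence, uniqueness and the bound. Subtracting the identity $\tilde\rho=e^{a_1t\Delta}\rho_0+\cT(\tilde M-a_1\tilde\rho I)$ gives \eqref{stability}.

The mass is clearly conserved. To prove positivity, write $\cB(\cdot,\rho)=U\rho$ with $U=\int_0^1\partial_r\cB(\cdot,s\rho)\,ds$. Approximate $U$ almost everywhere by smooth $U_n$ with the same bounds, and let $\rho_n$ solve the linear equation with coefficient $U_n$. Testing with smooth nonnegative solutions of the backward Kolmogorov equation shows that $\rho_n\ge0$. By \eqref{stability}, $\|\rho_n-\rho\|\le C\|(U_n-U)\rho\|\to0$. Hence $\rho\ge0$ almost everywhere, and $\rho(t)\ge0$ for every $t$ by continuity in $H^{-1}$.
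\end{proof}

For \eqref{fpe} we take $a=1$ and $Z=u-I$.

\subsection{Non-existence of an optimal controller}

\begin{Theorem}\label{thm:nonexistence}
Let $d\ge2$, $I\in V$ and $\dim V\ge2$. For every sufficiently small $\eta>0$ there is a uniformly $\Lambda$-convex Lagrangian $L$ with the following properties.
\begin{enumerate}
\item[(i)] Let $\rho_0=1$, $g=g_0=0$, and $\hat\kappa(k)>0$ for all $k\ne0$. Then for every $T>0$, problem \eqref{oc_fpe} has no solution.
\item[(ii)] For every $\xi_0\in\X$ there is a Lagrangian $\tilde L$, equal to $L$ near $\xi_0$, for which \eqref{oc_fpe} has a solution for all data. The optimal pair $(\rho^u,u\rho^u)$ is unique.
\end{enumerate}
Consequently, no condition on the germs of a Lagrangian, imposed at each point separately, is equivalent to the solvability of \eqref{oc_fpe} for all data.
\end{Theorem}

We first show that, for quadratic forms, the wave cone does give the right information, even though the terminal state is free.

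\begin{Lemma}\label{lem:coercive}
Let $Q$ be a quadratic form on $\X$ with $Q(\zeta)\ge c|\zeta|^2$ on $\Lambda$, where $c>0$, and with $Q(1,I)\le0$. If $\xi=(\rho,M)\in L^2(\Omega_T;\X)$ solves \eqref{fp} with $\rho(0)=0$, then
\[
\int_{\Omega_T}Q(\xi)\,dx\,dt\ge\frac c2\|\xi\|^2.
\]
\end{Lemma}

\begin{proof}
By Parseval's identity, it suffices to prove $\int_0^TQ(\zeta)\,dt\ge\frac c2\int_0^T|\zeta|^2dt$ when $\zeta(t)$ is the real or imaginary part of $\hat\xi(t,k)$. Let $r(t)$ be its first component. For $k=0$ we have $r\equiv0$, so $\zeta(t)\in\Lambda$.

Let $k\neq0$. The quadratic form $N_k(r,M)=r\,M\omega_k\cdot\omega_k$ vanishes only at points of $\Lambda$. By Theorem \ref{thm:finsler} there is $\sigma_k\in\R$ with
\[
Q+\sigma_kN_k\ge\tfrac c2|\cdot|^2\quad\text{on }\X.
\]
Evaluating at $(1,I)$ shows that $\sigma_k>0$. By \eqref{fp}, $N_k(\zeta(t))=-r(t)r'(t)/\lambda_k$. Therefore $\int_0^TN_k(\zeta)\,dt=-r(T)^2/(2\lambda_k)\le0$, and the claim follows.
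\end{proof}

Next we isolate the local part of the cost. If $\rho$ solves \eqref{fpe}, put
\[
J_T(u;\rho_0)=\int_{\Omega_T}L(\rho,u\rho)\,dx\,dt,\qquad m(T)=\inf_{u\in\cU}J_T(u;1).
\]
By Proposition \ref{prop:wp}, $m(T)$ is finite.

\begin{Lemma}\label{lem:value}
Assume that $r\mapsto L(r,ru)$ is concave for every $u\in V$ with $|u-I|\le\eta$. If $\rho_0=1$ and $g=g_0=0$, then $\inf_\cU\cI=m(T)+T\hat\kappa(0)$.
\end{Lemma}

\begin{proof}
The lower bound follows from
\begin{equation}\label{interaction}
\int_{\T^d}(\kappa*\rho)\rho\,dx=\hat\kappa(0)+\sum_{k\ne0}\hat\kappa(k)|\hat\rho(t,k)|^2.
\end{equation}

For the upper bound, fix $S>0$ and a controller $u$ on $\Omega_S$. Since \eqref{fpe} is linear, $\nu\mapsto J_S(u;\nu)$ is concave and continuous on the probability measures in $H^{-1}$. Let $\tau_y$ denote translation by $y$. Every such $\nu$ satisfies $\int_{\T^d}\tau_y\nu\,dy=1$, so Jensen's inequality gives
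\[
\int_{\T^d}J_S(\tau_{-y}u;\nu)\,dy=\int_{\T^d}J_S(u;\tau_y\nu)\,dy\le J_S(u;1).
\]
Hence $\inf_uJ_S(u;\nu)\le m(S)$ for every initial law $\nu\in H^{-1}$. Concatenating controllers, we obtain $m(T+S)\le m(T)+m(S)$. In particular $m(n^2T)\le n^2m(T)$ for all positive integers $n$.

Choose a controller $u$ on $\Omega_{n^2T}$ with $J_{n^2T}(u;1)\le n^2m(T)+1$, and put $u_n(t,x)=u(n^2t,nx)$. Its state is $\rho_n(t,x)=\rho^u(n^2t,nx)$, and $J_T(u_n;1)\le m(T)+n^{-2}$. The Fourier coefficients of $\rho_n(t)$ have modulus at most one and vanish outside $n\Z^d$. By \eqref{interaction},
\[
\cI(u_n)\le m(T)+n^{-2}+T\hat\kappa(0)+T\sum_{k\ne0}\hat\kappa(nk).
\]
The last sum tends to zero as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonexistence}]
Take $F$ and $\xi_*=(\rho_*,M_*)$ from Theorem \ref{thm:morrey} with $A=I$. Since $D^2F$ is bounded, \eqref{concave} shows that for small $\eta$
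\begin{equation}\label{rays}
D^2F(\xi)[(1,u)]\le0\qquad\text{for all }\xi\in\X,\ |u-I|\le\eta.
\end{equation}
Choose $\delta>0$ so small that $1+\delta\rho_*>0$ and that $u_*=(I+\delta M_*)/(1+\delta\rho_*)$ satisfies $|u_*-I|\le\eta$. Define
\[
L(\xi)=\delta^2F\Big(\frac{\xi-(1,I)}\delta\Big).
\]
This Lagrangian is uniformly $\Lambda$-convex, and $L$ and $DL$ vanish at $(1,I)$.

(i) Move the support of $\xi_*$ into $(0,T)\times(0,1)^d$. Then $u_*\in\cU$, its state is $1+\delta\rho_*$, and
\[
m(T)\le J_T(u_*;1)=\delta^2\iint F(\xi_*)\,dx\,dt<0.
\]
Suppose that $u$ is optimal. By \eqref{rays}, Lemma \ref{lem:value} applies. Together with \eqref{interaction}, it shows that $J_T(u;1)=m(T)$ and $\rho^u\equiv1$. But $L(1,\cdot)$ is convex and vanishes at $I$ together with its gradient, so $L(1,\cdot)\ge0$. Hence $J_T(u;1)\ge0$, a contradiction.

(ii) We use the local modification from Kristensen's proof that quasiconvexity for gradients is not a local property \cite{Kristensen}. Let $P$ be the second-order Taylor polynomial of $L$ at $\xi_0$, let $\chi\in C_c^\infty(\X)$ equal $1$ near $0$, and set
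\[
\tilde L(\xi)=P(\xi)+\chi\Big(\frac{\xi-\xi_0}s\Big)\big(L(\xi)-P(\xi)\big).
\]
Then $\tilde L=L$ near $\xi_0$, and $\sup_\X|D^2\tilde L-D^2L(\xi_0)|\to0$ as $s\to0$. Lemma \ref{lem:coercive} applies to $Q=D^2L(\xi_0)$. So for small $s$, the functional $\xi\mapsto\int_{\Omega_T}\tilde L(\xi)$ is strictly convex on the affine space of $L^2$ solutions of \eqref{fp} with initial value $\rho_0$. The choice of $s$ does not depend on the data.

The pairs $(\rho^u,u\rho^u)$, $u\in\cU$, are exactly the elements $(\rho,M)$ of this affine space with $M\in V$ and $|M-\rho I|\le\eta\rho$ almost everywhere. They form a closed convex set in $L^2$, which is bounded by Proposition \ref{prop:wp}. On this set, the terms of the cost containing $g$ and $g_0$ are affine, and the one containing $\kappa$ is convex by \eqref{interaction}. All terms are continuous in $L^2$. For the terminal term this holds because the probability measures $\rho(T)$ converge in the sense of distributions, hence narrowly. A continuous strictly convex functional has a unique minimiser on a nonempty closed bounded convex subset of $L^2$.
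\end{proof}

\subsection{Constraints which are stable under lamination}

The same mechanism affects the set of admissible states, independently of any cost.

\begin{Theorem}\label{thm:closure}
Let $d\ge2$, $V=\Sd$, $0<\eta<1$ and $\rho_0=1$. There are a uniformly $\Lambda$-convex function $G$ with $G(r,rI)\le0$ for all $r$, smooth controllers $u_n\in\cU$ with smooth states $\rho_n$, and a constant matrix $\bar u$, such that
\[
G(\rho_n,u_n\rho_n)<0\ \text{ on }\Omega_T,\qquad(\rho_n,u_n\rho_n)\to(1,\bar u)\ \text{ weak* in }L^\infty,\qquad G(1,\bar u)>0.
\]
\end{Theorem}

Thus the control sets $\{u\colon|u-I|\le\eta,\ G(r,ru)\le0\}$ are compact, convex and nonempty, and $\{G\le0\}$ contains the barycentre of every finite laminate supported in it. Nevertheless, the effective diffusion matrix $\bar u$ violates the constraint.

\begin{proof}
Apply Theorem \ref{thm:morrey} to the space of diagonal matrices, with $A=I$. Move the support of $\xi_*$ into $(0,1)^{1+d}$ and extend $\xi_*$ periodically. The function $f=F(\xi_*)$ has negative mean. For each $t$, let $\phi(t,\cdot)$ be the periodic solution with mean zero of $\Delta\phi=-2D^2_{12}f$. For $\sigma>0$, the field
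\[
\xi_\sigma=\xi_*+\sigma\Big(0,\ \big(f-\tfrac12\av f\big)E_{12}+\phi I\Big)
\]
is a smooth periodic solution of \eqref{fp} with mean $(0,\frac\sigma2\av fE_{12})$. For $G_\sigma(r,M)=\sigma F(r,M)-M_{12}$ we find, uniformly in $(t,x)$,
\[
G_\sigma(\xi_\sigma)=\tfrac\sigma2\av f+O(\sigma^2),\qquad G_\sigma(\av{\xi_\sigma})=-\tfrac\sigma2\av f+O(\sigma^2).
\]
Fix $\sigma$ so small that the first quantity is negative and the second positive. By \eqref{concave} and the normalisation of $F$ at $0$, we also have $G_\sigma(r,rI)\le0$ for all $r$. For small $\delta>0$ it now suffices to put
\[
G(\xi)=G_\sigma\Big(\frac{\xi-(1,I)}\delta\Big),\qquad(\rho_n,u_n\rho_n)(t,x)=(1,I)+\delta\,\xi_\sigma(n^2t,nx).\qedhere
\]
\end{proof}

\section{Optimal control of the McKean--Vlasov equation \eqref{mv_sde}: Scalar controllers}\label{sec:nonlinear}

\subsection{Setup}

We now return to a scalar controller and to a convex cost which depends on the controller only, as in \cite{DK}. Fix $0<\gamma_1<1<\gamma_2$. For measurable $u\colon\Omega_T\to[\gamma_1,\gamma_2]$, consider
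\begin{equation}\label{mv_fpe}
\partial_t\rho=\sum_{i,j=1}^dD^2_{ij}\big(u\,\beta_{ij}(\rho)\big)\ \text{ in }\Omega_T,\qquad\rho(0)=1,
\end{equation}
with the cost $\E\int_0^Tu(t,X(t))^2dt=\int_{\Omega_T}\rho u^2\,dx\,dt$.

Let $L^\Lambda$ be the supremum of all Lipschitz $\Lambda$-convex functions $G$ satisfying
\begin{equation}\label{minorant}
G(r,u\beta(r))\le ru^2\qquad\text{for all }r\ge0,\ u\in[\gamma_1,\gamma_2].
\end{equation}
By Jensen's inequality, every laminate of the states $(r,u\beta(r))$ with barycentre $\xi$ has cost at least $L^\Lambda(\xi)$.

\begin{Theorem}\label{thm:scalar}
Let $d\ge2$. There is $\beta\in C^\infty(\R;\Sd)$ with $\beta(0)=0$ and $\alpha_0I\le\beta'\le\alpha_1I$ for some $0<\alpha_0<\alpha_1$, which has the following properties. Equation \eqref{mv_fpe} is well posed in the sense of Proposition \ref{prop:wp} for every controller. For every $T>0$ there are smooth controllers $u_n$, with states $\rho_n$, such that $(\rho_n,u_n\beta(\rho_n))$ converges weakly in $L^2(\Omega_T)$ to a limit $(1,\bar M)$ and
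\[
\lim_{n\to\infty}\int_{\Omega_T}\rho_nu_n^2\,dx\,dt<\int_{\Omega_T}L^\Lambda(1,\bar M)\,dx\,dt.
\]
\end{Theorem}

The idea is that the scalar controller steers the density, and the value of the density selects the diffusion matrix. To carry this out, we need a test field whose matrix part is almost a function of its scalar part. Let $\Box=(0,1)^{1+d}$.

\begin{Lemma}\label{lem:label}
Let $\xi_*=(\rho_*,M_*)$ be a test field supported in $\Box$ with values in $\R\times V$. Let $K$ be an open interval containing the range of $1+\rho_*$. For every $\eps>0$ there are a test field $\tilde\xi=(\tilde\rho,\tilde M)$ supported in $\Box$, with $1+\tilde\rho\in K$, and a function $\Gamma\in C_c^\infty(K;V)$ such that
\[
\|\tilde\xi-\xi_*\|_\infty\le\eps,\qquad\|\tilde M-\Gamma(1+\tilde\rho)\|_{L^2(\Box)}\le\eps.
\]
\end{Lemma}

\begin{proof}
Let $\chi\in C_c^\infty(\Box)$ equal $1$ on an open subcube of measure $1-\tau$. Divide $\Box$ into cubes $\Box_j$ of side $s$ with centres $c_j$, and let $\chi_j$ be the rescaled copy of $\chi$ on $\Box_j$. Choose pairwise distinct numbers $r_j$ with $|r_j-\rho_*(c_j)|\le s$.

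Let $\varphi_j$ solve $D^2_{11}\varphi_j=r_j-\rho_*$, with $\varphi_j=D_1\varphi_j=0$ on the hyperplane $\{x_1=\mathrm{const}\}$ through $c_j$. On $\Box_j$ we have
\[
\varphi_j=O(s^3),\qquad|D_1\varphi_j|+|\partial_t\varphi_j|=O(s^2),\qquad D^2_{11}\varphi_j=O(s).
\]
Put $\varphi=\sum_j\chi_j\varphi_j$ and $\tilde\xi=\xi_*+(D^2_{11}\varphi,\ (\partial_t\varphi)\,e_1\otimes e_1)$. This is a test field with $\|\tilde\xi-\xi_*\|_\infty\le C_\chi s$, and $\tilde\rho=r_j$ on the inner subcube of $\Box_j$.

Since the $r_j$ are distinct, for small $s$ there is $\Gamma\in C_c^\infty(K;V)$ with $\Gamma(1+r_j)=M_*(c_j)$ and $|\Gamma|\le\|M_*\|_\infty$. Then
\[
\|\tilde M-\Gamma(1+\tilde\rho)\|_{L^2(\Box)}\le C_\chi' s+2\|M_*\|_\infty\sqrt\tau.
\]
We choose first $\tau$ and then $s$ small.
\end{proof}

\subsection{Controllers which outperform all laminates}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
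\textbf{Normalisation.} Let $V$ be spanned by $I+e_1\otimes e_1$ and $E_{12}$, and let $\ell(M)=2M_{22}-M_{11}$. Then $\ell(I)=1$ and $\ell=0$ on $V$. By Theorem \ref{thm:morrey} and Lemma \ref{lem:lipschitz}, there are a Lipschitz $\Lambda$-convex function $F$ with $F(0)=0$ and a test field $\xi_*=(\rho_*,M_*)$ with values in $\R\times V$ such that $\iint F(\xi_*)<0$.

For any $\lambda>0$ we may replace these by $F(r/\lambda,M)$ and $(\lambda\rho_*,M_*)(t/\lambda,x)$. So we may assume that $1+\rho_*$ takes its values in $K=(\gamma_2^{-2},\gamma_1^{-2})$. We move the support into $\Box$. After multiplying $F$ by a small positive constant, we have
\begin{equation}\label{gap}
\vartheta:=-\iint F(\xi_*)\,dx\,dt\ \ge\ d\,\Lip(F)^2.
\end{equation}

We shall choose first $\eps\in(0,\min\{1,\vartheta/8\})$ and then $\delta>0$ small. Constants $C$ do not depend on $\eps$, $\delta$ or $T$. Constants in $O(\cdot)$ may depend on $\eps$, but not on $\delta$ or $T$.

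\textbf{Definition of $\beta$.} Let $K'=[(4\gamma_2)^{-2},(4/\gamma_1)^2]$. Fix a smooth concave function $b$ on $\R$ with $b(0)=0$ and $b(r)=\sqrt r$ on $K'$, such that $b'$ lies between two positive constants and $b''$ is bounded. Take $\tilde\xi$ and $\Gamma$ from Lemma \ref{lem:label}, and choose $c\in C_c^\infty(0,\infty)$ with
\begin{equation}\label{c}
|c(r)-F(r-1,\Gamma(r))|\le\eps\qquad\text{for }r\in K'.
\end{equation}
Define
\[
\beta(r)=b(r)\Big[\Big(1-\frac{\delta^2}2c(r)\Big)I+\delta\,\Gamma(r)\Big].
\]
Then $\beta'=b'I+O(\delta)$. For small $\delta$ the bounds on $\beta'$ hold, and Proposition \ref{prop:wp} applies to $\cB=u\beta$ with $a=ub'$, $a_0=\gamma_1\inf b'$ and $\eta=a_0/2$. We record the identity
\begin{equation}\label{excess}
\cE(r,u):=ru^2-2\ell(u\beta(r))+1=\big[ru^2-2ub(r)+1\big]+\delta^2u\,b(r)c(r).
\end{equation}

\textbf{A lower bound for laminates.} The function
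\[
G(r,M)=2\ell(M)-1+\delta^2\Big[F\Big(r-1,\frac{M-I}\delta\Big)-\frac\vartheta2\Big]
\]
is Lipschitz. It is $\Lambda$-convex, because $(r,M)\mapsto(r,M/\delta)$ preserves $\Lambda$. We claim that it satisfies \eqref{minorant}, that is,
\begin{equation}\label{calibration}
\delta^2F\Big(r-1,\frac{u\beta(r)-I}\delta\Big)-\cE(r,u)\le\frac{\delta^2\vartheta}2.
\end{equation}

If $0\le r\le(4\gamma_2)^{-2}$, then $ub(r)\le\frac14$, so the bracket in \eqref{excess} is at least $\frac12$. If $r\ge(4/\gamma_1)^2$, then $b(r)\le\gamma_1r/4$ by concavity, so the bracket is at least $1+\gamma_1^2r/2$. All other terms on the left of \eqref{calibration} are $O(\delta)(1+r)$. This proves \eqref{calibration} for $r\notin K'$ and small $\delta$.

For $r\in K'$ put $z=u\sqrt r$. Then $\cE=(z-1)^2+\delta^2zc(r)$ and
\[
\frac{u\beta(r)-I}\delta=\Gamma(r)+\frac{z-1}\delta I+(z-1)\Gamma(r)-\frac\delta2zc(r)I.
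\]
By \eqref{gap}, \eqref{c} and $|I|=\sqrt d$, the left-hand side of \eqref{calibration} is at most
\[
\delta^2\eps+\big(\sqrt\vartheta+O(\delta)\big)\delta|z-1|-(z-1)^2+O(\delta^3)\le\delta^2\Big(\eps+\frac\vartheta4+O(\delta)\Big).
\]
This proves \eqref{calibration} for small $\delta$. Hence $L^\Lambda\ge G$.

\textbf{The controllers.} Extend $\tilde\xi$ periodically and set
\[
r_n=1+\tilde\rho(\delta n^2t,nx),\qquad M_n=I+\delta\tilde M(\delta n^2t,nx),\qquad u_n=r_n^{-1/2}.
\]
The pair $(r_n,M_n)$ solves \eqref{fp} with initial value $1$ and converges weakly to $(1,I)$. Since $r_n\in K$, we have $\gamma_1\le u_n\le\gamma_2$ and $u_nb(r_n)=1$. Therefore
\[
u_n\beta(r_n)-M_n=\delta\big(\Gamma(1+\tilde\rho)-\tilde M\big)(\delta n^2t,nx)+O(\delta^2).
\]
For small $\delta$, Lemma \ref{lem:label} and \eqref{stability} show that the states $\rho_n$ satisfy
\begin{equation}\label{close}
\limsup_{n\to\infty}\av{|\rho_n-r_n|^2+|u_n\beta(\rho_n)-M_n|^2}\le C\delta^2\eps^2.
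\end{equation}
By uniqueness, $\rho_n$ is $1/n$-periodic in each space variable. It has mass one and is bounded in $L^2$, so it converges weakly to $1$. Along a subsequence, the costs converge and $u_n\beta(\rho_n)$ converges weakly to some $\bar M$. By \eqref{close}, $\av{|\bar M-I|}\le C\delta\eps$. As $F$ is Lipschitz and $F(0)=0$, we obtain
\begin{equation}\label{lower}
\av{G(1,\bar M)}\ge2\av{\ell(\bar M)}-1-\delta^2\Big(\frac\vartheta2+C\eps\Big).
\end{equation}

\textbf{The cost.} For $u=u_n$, the bracket in \eqref{excess} vanishes at $r=r_n$ together with its first derivative in $r$. Its second derivative is bounded. Since $bc$ is Lipschitz,
\[
\cE(\rho_n,u_n)\le C|\rho_n-r_n|^2+\delta^2c(r_n)+O(\delta^2)|\rho_n-r_n|.
\]
By \eqref{c} and Lemma \ref{lem:label}, $\lim_n\av{c(r_n)}=\int_\Box c(1+\tilde\rho)\le-\vartheta+C\eps$. With \eqref{excess} and \eqref{close}, this gives
\begin{equation}\label{upper}
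\lim_{n\to\infty}\av{\rho_nu_n^2}\le2\av{\ell(\bar M)}-1-\delta^2\big(\vartheta-C\eps-O(\delta)\big).
\end{equation}
If first $\eps$ and then $\delta$ is small enough, the right-hand side of \eqref{upper} is strictly smaller than that of \eqref{lower}. These choices do not depend on $T$. Since $G\le L^\Lambda$, the theorem follows.
\end{proof}

\appendix
\section{Two classical tools}

\subsection{Finsler's theorem}

The following result is due to Finsler \cite{Finsler}.

\begin{Theorem}\label{thm:finsler}
Let $Q$ and $N$ be quadratic forms on a finite-dimensional real vector space. If $Q(\zeta)>0$ whenever $\zeta\neq0$ and $N(\zeta)=0$, then $Q+\sigma N$ is positive definite for some $\sigma\in\R$.
\end{Theorem}

\subsection{Truncation to linear growth}

The formula in the next proof goes back to Burkholder \cite{Burkholder} and \v Sver\'ak \cite{Sv90}.

\begin{Lemma}\label{lem:lipschitz}
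Let $F$ be smooth, $\Lambda$-convex and equal to a quadratic polynomial outside a ball. Then on any given ball, $F$ agrees with a globally Lipschitz $\Lambda$-convex function.
\end{Lemma}

\begin{proof}
After subtracting an affine function, $F$ equals a quadratic form $Q$ outside a ball. For large $C$, both $n_1(\xi)=(Q(\xi)+C^2|\xi|^2)^{1/2}$ and $n_2(\xi)=C|\xi|$ are norms, and $Q=n_1^2-n_2^2$. For large $R$ define
\[
\tilde F=F\ \text{ on }\{n_1+n_2\le R\},\qquad\tilde F=2Rn_1-R^2\ \text{ on }\{n_1+n_2>R\}.
\]
We have
\[
Q-(2Rn_1-R^2)=(R-n_1-n_2)(R-n_1+n_2),
\]
and the last factor is positive near the sphere $\{n_1+n_2=R\}$. So near this sphere, $\tilde F$ is the maximum of $F$ and the convex function $2Rn_1-R^2$. Hence $\tilde F$ is $\Lambda$-convex near every point, and therefore $\Lambda$-convex. It is clearly Lipschitz.
\end{proof}

\end{document}
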